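# The optimal trade-off of target-independent non-reversible ensemble sampling for Gaussian targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin particles can be coupled through a constant skew-symmetric matrix without changing their stationary distribution. Futami, Sato and Sugiyama (2020) found that this interaction trades faster convergence against a larger discretization error, and they left open how to choose it. The known optimal choices use the eigenvectors of the Hessian. We determine, up to universal constants, what is possible for Gaussian targets without these eigenvectors.

Consider $N$ particles in dimension $d$, with $Nd$ even. Let $m$ and $M$ be the extreme Hessian eigenvalues, and let $\bar a_n$ and $\bar c_n$ be the means of the $n=\min(N,d)$ largest eigenvalues of the Hessian and of the covariance. One matrix, suitably scaled, replaces the condition number $M/m$ in the Euler iteration count by $\bar a_n/m+M\bar c_n$, for all Gaussian targets at once. If each extreme eigenvalue is within a factor two of its neighbor, no skew-symmetric matrix does better against the worst rotation of the target. The speed-up is then at most of order $\min\{n,\sqrt{M/m}\}$, and some spectra attain this. For a random matrix and a fixed target, the same trade-off holds in expectation with $d$ in place of $n$.

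## 1. Introduction

Diffusion-based samplers are often run as many parallel chains, and it is natural to let the chains exchange information. Futami et al. (2020) proposed to mix the gradients of $N$ Langevin particles through a skew-symmetric matrix $J$. The particles remain independent at stationarity, and the spectral gap cannot decrease. However, their bound on the discretization error grows with the strength of the interaction. They asked how large the acceleration is beyond the perturbative regime, and how the matrix and its strength should be chosen.

For a Gaussian target with a known Hessian $A$, the best spectral gap is $\operatorname{tr}A/d$ (Lelièvre et al., 2013). But a user who knows $A$ can simply precondition. The appeal of the scheme of Futami et al. is that $J$ is generated without looking at the target. We therefore ask what such a matrix can achieve, and whether more particles help. We call an interaction *target-independent* if it does not depend on the eigenvectors of $A$. It may depend on the eigenvalues, which only strengthens our lower bounds.

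**Our contributions:** The following results concern Gaussian targets, a constant matrix $J$, and independent standard noise. The construction in items 1 and 3 needs $Nd$ even. The lower bounds in items 2 and 3 need each extreme eigenvalue to be within a factor two of its neighbor.

1. We construct one matrix $Q$, depending only on $N$ and $d$. We bound the relaxation time and the discretization error of $\alpha Q$ for every strength $\alpha$ and every target (Theorem 1).
2. We prove that the family $\alpha Q$ attains the whole worst-case trade-off between these two quantities, up to constants (Theorem 2). This gives the minimax number of Euler iterations for each ensemble size (Corollary 1).
3. We determine the trade-off in expectation for randomized interactions. There the ensemble size plays no role (Theorem 3).
4. With arbitrary strength and ensemble size, the best target-independent rate is the *harmonic* mean of the Hessian eigenvalues, up to a factor that tends to one as the effective rank of the covariance grows (Theorem 4). A tuned matrix reaches their *arithmetic* mean.

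**Notations:** We identify $\mathbb R^{Nd}$ with the $d\times N$ matrices whose columns are the particles. A $d\times d$ matrix $S$ acts on this space by left multiplication, but $\operatorname{tr}S$ and its list of eigenvalues refer to the $d\times d$ matrix. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm of an operator on $\mathbb R^{Nd}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

## 2. Preliminary

### 2.1. Ensemble dynamics

Let $d\ge2$ and $\pi\propto e^{-U}$ with $U(x)=\frac12x^\top Ax$ and $A\succ0$. Centering the target loses no generality. Put $C=A^{-1}$. Let $m$ and $M$ be the smallest and largest eigenvalues of $A$, and let $\kappa=M/m$. We write $\bar a_k$ and $\bar c_k$ for the means of the $k$ largest eigenvalues of $A$ and of $C$. Throughout, $n=\min(N,d)$.

For a real skew-symmetric $Nd\times Nd$ matrix $J$, the ensemble follows

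$$dX_t=-(I+J)\nabla U^{\otimes N}(X_t)\,dt+\sqrt2\,dw_t,\tag{1}$$

where $\nabla U^{\otimes N}$ collects the gradients of the particles. This is the dynamics of Futami et al. at unit temperature, with the strength absorbed into $J$. The choice $J=0$ gives independent chains.

In the whitened variable $Y=A^{1/2}X$, the target is standard Gaussian and the drift is $-BY$, where

$$B=A^{1/2}(I+J)A^{1/2}.$$

With standard Gaussian vectors $\xi_k$, the Euler scheme becomes

$$Y_{k+1}=GY_k+\sqrt{2h}\,A^{1/2}\xi_k,\qquad G=I-hB.\tag{2}$$

### 2.2. Convergence speed and discretization error

Let $\nu_t$ be the law of $X_t$, and let $\Sigma_h$ be the stationary covariance of Eq.(2). The *discretization error* is $\varepsilon_h=\|\Sigma_h-I\|$. It is the largest relative error in the variance of a linear statistic, and we set it to $\infty$ if $G$ has spectral radius at least one. The *iteration count* $k_h$ is the least $k$ such that $\|G^j\|\le1/e$ for all $j\ge k$. After $k_h$ steps, the whitened 2-Wasserstein distance between any two initial laws has shrunk by a factor $e$.

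For a matrix $D$ with $D+D^\top\succ0$, put $R(D)=\sup_{\omega\in\mathbb R}\|(D-i\omega)^{-1}\|$. We define the *relaxation time* and the *stiffness* by

$$\tau(J,A)=R(B),\qquad \chi(J,A)=R(B^{-1}).$$

**Proposition 1.** *For every $A$, $J$ and $h>0$, the following hold.*

*(a) We have $\mathrm{KL}(\nu_t\|\pi^{\otimes N})\le e^{\pi}e^{-2t/\tau}\,\mathrm{KL}(\nu_0\|\pi^{\otimes N})$. Conversely, if such a bound holds for all $t$ and $\nu_0$ with factor $L^2e^{-2t/\lambda}$, then $\lambda\ge\tau/L$.*

*(b) We have $\varepsilon_h\ge h\chi/2$. If $h\chi\le1$, then $\varepsilon_h\le e^\pi h\chi$.*

*(c) If $\varepsilon_h\le1$, then $k_h\asymp\tau/h$.*

The proof is in Appendix A. Thus the discretization error is governed by the relaxation time of the *inverse* drift matrix, and $\tau\chi$ is the effective condition number. Independent chains have $\tau=1/m$ and $\chi=M$.

For the lower bounds we fix the eigenvalues and let $\mathcal O$ be the set of all Hessians having them.

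**Assumption 1.** *(No isolated extreme eigenvalue) For both $A$ and $C$, the largest eigenvalue is at most twice the second largest, counted with multiplicity.*

Some such condition is needed. When $d=2$, skew-symmetric $2\times2$ matrices commute with rotations, so a single soft direction can be accelerated without being located.

## 3. Proposed interaction

Let $Nd$ be even and split the coordinates of $\mathbb R^{Nd}$ into two halves. Draw a uniformly distributed orthogonal matrix $O$ of order $Nd/2$, once and for all, and set

$$Q=\begin{pmatrix}0&O\\-O^\top&0\end{pmatrix},\qquad J=\alpha Q.\tag{3}$$

Two properties of $Q$ matter. First, a displacement of the ensemble within a few soft directions is a matrix of low rank, wherever those directions point. With high probability, $Q$ maps every low-rank matrix almost orthogonally to all low-rank matrices. It therefore moves soft displacements into stiffer directions, where they are damped.

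Second, $Q^2=-I$, so

$$B^{-1}=(1+\alpha^2)^{-1}\,C^{1/2}(I-\alpha Q)C^{1/2}.\tag{4}$$

This has the same form as $B$, with $A$ and $C$ exchanged. One estimate therefore controls both the speed and the error.

## 4. Theoretical properties

### 4.1. Upper bound

**Theorem 1.** *Let $Nd$ be even. With probability at least $1-e^{-(N+d)}$, the matrix in Eq.(3) satisfies*

$$\tau(\alpha Q,A)\lesssim\frac1{m(1+\alpha^2)}+\bar c_n,\qquad \chi(\alpha Q,A)\lesssim M+\alpha^2\bar a_n\tag{5}$$

*simultaneously for all $A\succ0$ and all $\alpha\ge0$.*

The proof is in Appendix B. By Proposition 1(a), this gives an accelerated entropy bound whose prefactor does not depend on $N$, $d$ or $\kappa$.

### 4.2. Lower bound

**Theorem 2.** *Let $N\ge1$, let $J$ be any skew-symmetric matrix, and let $\alpha$ be the norm of its first column. For every spectrum satisfying Assumption 1,*

$$\sup_{A\in\mathcal O}\tau(J,A)\ge\max\Big\{\frac1{m(1+\alpha^2)},\frac{\bar c_n}{192}\Big\},\qquad \sup_{A\in\mathcal O}\chi(J,A)\ge\max\Big\{M,\frac{\alpha^2\bar a_n}{192}\Big\}.$$

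For even $Nd$, each $J$ is therefore matched by a single multiple of $Q$, up to constants, in both worst-case quantities and on all these spectra.

**Outline of the proof:** We rotate the target so that the lowest frequency of the skew part of $B$ is as small as possible. The corresponding mode involves at most $2N$ directions of $\mathbb R^d$. If it were strongly damped, we could move soft eigenvectors into those directions and lower the frequency further. The stiffness bound applies the same idea to the highest frequency. Appendix C gives the proof.

### 4.3. Comparison with independent chains

Define

$$\kappa_n=\frac{\bar a_n}{m}+M\bar c_n .$$

Let $k^*(\varepsilon)$ be the infimum of $\sup_{A\in\mathcal O}k_h$ over all pairs $(J,h)$ such that $\varepsilon_h\le\varepsilon$ for every $A\in\mathcal O$.

**Corollary 1.** *Let $Nd$ be even and let Assumption 1 hold. For $0<\varepsilon\le1$,*

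$$k^*(\varepsilon)\asymp\kappa_n/\varepsilon .$$

*This order is attained by $J=\alpha Q$ with $1+\alpha^2=M/\bar a_n$ and a step size $h\asymp\varepsilon/M$.*

*Proof.* For this $\alpha$, Eq.(5) gives $\chi\lesssim M$ and $\tau\lesssim\kappa_n/M$. Proposition 1 then gives the upper bound. Conversely, Proposition 1 shows that every admissible pair has $\sup k_h\gtrsim(\sup\tau)(\sup\chi)/\varepsilon$. By Theorem 2, the product of the suprema is at least a constant times each of

$$M\bar c_n\qquad\text{and}\qquad\frac{M+\alpha^2\bar a_n}{m(1+\alpha^2)}\ge\frac{\bar a_n}m.\qquad\square$$

Independent chains need order $\kappa/\varepsilon$ iterations. Since $\bar a_n\ge M/n$, $\bar c_n\ge1/(mn)$ and $\bar a_n\bar c_n\ge1$,

$$2\max\{\kappa/n,\sqrt\kappa\}\le\kappa_n\le\kappa_1=2\kappa .$$

Under Assumption 1, one particle thus gains at most a constant factor in the worst case, and $N$ particles gain at most order $\min\{n,\sqrt\kappa\}$. Each particle uses one gradient per iteration, so this is also the gain in gradient evaluations per sample.

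### 4.4. Randomized interactions

Theorem 1 holds even for a target chosen after $Q$. If the target is fixed first, $n$ can be replaced by $d$.

**Theorem 3.** *(a) Let $Nd$ be even. For every fixed $A\succ0$ and $\alpha\ge0$,*

$$\mathbb E\,\tau(\alpha Q,A)\lesssim\frac1{m(1+\alpha^2)}+\bar c_d,\qquad \mathbb E\,\chi(\alpha Q,A)\lesssim M+\alpha^2\bar a_d .$$

*(b) Let Assumption 1 hold and let $N\ge1$. Let $J$ be any random skew-symmetric matrix with $\alpha^2:=\mathbb E\|J\|_{\rm F}^2/(Nd)<\infty$. If $A$ is uniform on $\mathcal O$ and independent of $J$, then*

$$\mathbb E\,\tau(J,A)\gtrsim\frac1{m(1+\alpha^2)}+\bar c_d,\qquad \mathbb E\,\chi(J,A)\gtrsim M+\alpha^2\bar a_d .$$

The proofs are in Appendices B and D. This identifies what the ensemble contributes. With $d$ particles, one fixed matrix achieves on *every* Gaussian target what a fresh random matrix achieves on average. Further particles do not improve the order.

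### 4.5. The leading constant

**Theorem 4.** *For every spectrum, without Assumption 1,*

$$\frac1{d-1}\Big(\operatorname{tr}C-\frac{\operatorname{tr}C^2}{\operatorname{tr}C}\Big)\ \le\ \inf_{N,J}\ \sup_{A\in\mathcal O}\tau(J,A)\ \le\ \frac{\operatorname{tr}C}d .$$

*The upper bound already holds with $N=2d$.*

The proof is in Appendix D. The ratio of the left side to the right side is at least $1-\|C\|/\operatorname{tr}C$. When the effective rank $\operatorname{tr}C/\|C\|$ is large, the best rate $1/\tau$ is therefore asymptotically $d/\operatorname{tr}A^{-1}$.

### 4.6. Nearly Gaussian targets

The continuous-time acceleration survives small relative changes of the Hessian.

**Proposition 2.** *Let $\tau=\tau(J,A)$ and $\chi=\chi(J,A)$. Suppose that a twice continuously differentiable potential satisfies*

$$\|C^{1/2}\nabla^2U(x)C^{1/2}-I\|\le(36\tau\chi)^{-1/2}\quad\text{for all }x.$$

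*Then, for a universal constant $L$, two solutions of Eq.(1) with the same noise satisfy*

$$\|A^{1/2}(X_t-X_t')\|\le Le^{-t/(L\tau)}\|A^{1/2}(X_0-X_0')\| .$$

The proof is in Appendix E.

## 5. Related work

### 5.1. Comparison with non-reversible drift methods

Acceleration by a skew-symmetric drift goes back to Hwang et al. (1993). Lelièvre et al. (2013) optimized the spectral gap for a known Gaussian. Guillin & Monmarché (2016) and Arnold & Signorello (2021) optimized the diffusion matrix as well. Zhu et al. (2026) designed skew-symmetric perturbations of the Euler scheme from the precision or Fisher information matrix. All these constructions use the geometry of the target.

Futami et al. (2021) studied when the acceleration is strict and proposed a numerical tuning. Louis et al. (2026) analyzed a specific matrix for a different, Stratonovich, perturbation under hypotheses on the spectrum. We know of no earlier minimax bound over unknown eigenvectors, nor of one that identifies the role of $N$.

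Several of our tools are borrowed. The role of eigenvectors of the skew part is known from Constantin et al. (2008) and Franke et al. (2010). We pass from resolvents to semigroups by the theorem of Wei (2021). Lyapunov equations linking a generator, its inverse and a time discretization appear in Guo & Zwart (2006). The low-rank property of $Q$ is a form of restricted orthogonality from matrix recovery (Candès & Plan, 2011).

### 5.2. Comparison with other ensemble methods

Nüsken & Pavliotis (2019) couple the noises of the particles. Affine-invariant samplers (Garbuno-Inigo et al., 2020) learn a preconditioner from the current positions. These methods, and methods with momentum variables, are not of the form of Eq.(1), and our lower bounds do not cover them.

## 6. Examples

Table 1 evaluates Corollary 1 for three spectra with $d\ge4$ and $\kappa\ge2$. The first row shows that no guarantee stated only in terms of $m$ and $M$ can beat independent chains by more than a constant. The second attains the largest possible gain.

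*Table 1. Minimax effective condition numbers.*

| Eigenvalues of $A$ | Order of $\kappa_n$ |
|---|---|
| Half equal to $m$, half equal to $M$ | $\kappa$ |
| Two equal to $m$, two equal to $M$, the rest $\sqrt{mM}$ | $\kappa/n+\sqrt\kappa$ |
| Geometric progression with ratio at most 2 | $\kappa\min\{1,d/(n\log\kappa)\}$ |

**Block-scalar interactions:** The experiments of Futami et al. (2020) use $J=J'\otimes I_d$. Then $B=(I+J')\otimes A$ is normal, so $\tau=1/m$ and $\chi=M(1+\|J'\|^2)$. On Gaussian targets, an interaction must mix coordinates to reduce $\tau$.

**Stochastic gradients:** Suppose each gradient has independent centered additive noise with covariance $\delta A$. This adds $\delta h^2BB^\top$ to the noise covariance in Eq.(2). By Eq.(8) below, it multiplies $\varepsilon_h$ by exactly $1+\delta$, whatever $J$ is.

## 7. Conclusion

For Gaussian targets with no isolated extreme eigenvalue and even $Nd$, we determined the trade-off of target-independent skew-symmetric interactions up to constants. One random orthogonal skew-symmetric matrix is optimal, and a suitable strength is given by $1+\alpha^2=M/\bar a_n$.

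Three limitations remain. Our lower bounds concern decay with a bounded prefactor and do not bound the asymptotic spectral gap. Our upper bounds reach non-Gaussian targets only through Proposition 2. Finally, we count iterations, and $Q$ is dense. An equally good matrix with a fast multiplication algorithm would be useful.

## References

Arnold, A. and Signorello, B. Optimal non-symmetric Fokker–Planck equation for the convergence to a given equilibrium. arXiv:2106.15742, 2021.

Candès, E. and Plan, Y. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 57, 2011.

Constantin, P., Kiselev, A., Ryzhik, L., and Zlatoš, A. Diffusion and mixing in fluid flow. *Ann. of Math.*, 168, 2008.

Franke, B., Hwang, C.-R., Pai, H.-M., and Sheu, S.-J. The behavior of the spectral gap under growing drift. *Trans. Amer. Math. Soc.*, 362, 2010.

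Futami, F., Sato, I., and Sugiyama, M. Accelerating the diffusion-based ensemble sampling by non-reversible dynamics. *ICML*, 2020.

Futami, F., Iwata, T., Ueda, N., and Sato, I. Accelerated diffusion-based sampling by the non-reversible dynamics with skew-symmetric matrices. *Entropy*, 23, 2021.

Garbuno-Inigo, A., Nüsken, N., and Reich, S. Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.*, 19, 2020.

Guillin, A. and Monmarché, P. Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. arXiv:1604.07295, 2016.

Guo, B.-Z. and Zwart, H. On the relation between stability of continuous- and discrete-time evolution equations via the Cayley transform. *Integral Equations Operator Theory*, 54, 2006.

Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating Gaussian diffusions. *Ann. Appl. Probab.*, 3, 1993.

Lelièvre, T., Nier, F., and Pavliotis, G. A. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 152, 2013.

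Louis, G., Pavliotis, G. A., and Vilmart, G. Reversible Stratonovich perturbations for accelerating convergence to equilibrium of Langevin dynamics. arXiv:2610.03191, 2026.

Nüsken, N. and Pavliotis, G. A. Constructing sampling schemes via coupling: Markov semigroups and optimal transport. *SIAM/ASA J. Uncertain. Quantif.*, 7, 2019.

Schwinger, J. Unitary operator bases. *Proc. Natl. Acad. Sci. USA*, 46, 1960.

Tropp, J. A. A comparison principle for functions of a uniformly random subspace. *Probab. Theory Related Fields*, 153, 2012.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wei, D. Diffusion and mixing in fluid flow via the resolvent estimate. *Sci. China Math.*, 64, 2021. arXiv:1811.11904.

Zhu, Q. J., Marzouk, Y., Spiliopoulos, K., and Zhang, B. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324, 2026.

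## A. Proof of Proposition 1

Let $D+D^\top\succ0$. Theorem 1.3 of Wei (2021) states that

$$\|e^{-tD}\|\le e^{\pi/2-t/R(D)}\qquad(t\ge0).\tag{6}$$

The matrix $P(D)=\int_0^\infty e^{-tD}e^{-tD^\top}dt$ satisfies $(D-i\omega)P+P(D-i\omega)^*=I$. Testing this on a unit vector $y$ gives $1\le2\|P\|\,\|(D-i\omega)^*y\|$. Together with Eq.(6),

$$R(D)/2\le\|P(D)\|\le e^\pi R(D)/2.\tag{7}$$

These facts apply to $B$ and $B^{-1}$, whose symmetric parts are $A$ and $C^{1/2}(I+J^\top J)^{-1}C^{1/2}$.

**(a)** Put $F=e^{-tB}$ and $r=\|F\|$. The whitened transition kernel is $y\mapsto\mathcal N(Fy,I-FF^\top)$. It is the kernel $y\mapsto\mathcal N(ry,(1-r^2)I)$ followed by $y\mapsto\mathcal N(Fy/r,I-FF^\top/r^2)$. Both preserve the standard Gaussian. The first contracts KL by $r^2$, by the Gaussian logarithmic Sobolev inequality, and the second does not increase it. Shifted standard Gaussians show that the factor $r^2$ is attained.

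The first claim now follows from Eq.(6). The converse follows from $R(B)\le\int_0^\infty\|e^{-tB}\|\,dt$.

**(b)** Write $D=B^{-1}$. Since $|1-hz|<1$ is equivalent to $\operatorname{Re}(1/z)>h/2$, the scheme is stable exactly when all eigenvalues of $D$ have real part above $h/2$. By Eq.(6), this holds if $h\chi\le1$. In the unstable case the lower bound is trivial, so assume stability and define

$$\mathcal S(V)=h^{-1}(V-GVG^\top)=BV+VB^\top-hBVB^\top .$$

Stationarity reads $\mathcal S(\Sigma_h)=B+B^\top$. Hence $E=\Sigma_h-I$ solves

$$\mathcal S(E)=hBB^\top.\tag{8}$$

Multiplying by $D$ on the left and $D^\top$ on the right gives $DE+ED^\top-hE=hI$. Therefore

$$E=h\int_0^\infty e^{ht}e^{-tD}e^{-tD^\top}dt\succeq hP(D).$$

Eq.(7) gives the lower bound. If $h\chi\le1$, Eq.(6) gives $\|E\|\le he^\pi/(2/\chi-h)\le e^\pi h\chi$.

**(c)** The map $\mathcal S^{-1}(V)=h\sum_{k\ge0}G^kV(G^k)^\top$ preserves the semidefinite order. Let $P=P(B)$ and $P_h=\mathcal S^{-1}(I)$. We have $\mathcal S(P)=I-hBPB^\top$, so Eq.(8) gives

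$$\mathcal S(P)\preceq I\preceq\mathcal S(P+\|P\|E).$$

Thus $\|P\|\le\|P_h\|\le2\|P\|$, and $\|P_h\|\asymp\tau$.

Since $I\preceq\Sigma_h\preceq2I$ and $G\Sigma_hG^\top\preceq\Sigma_h$, every power satisfies $\|G^k\|^2\le2$. So $\|(G^k)^\top y\|^2\le2\|(G^j)^\top y\|^2$ for $j<k$. Summing over $j$ gives $k\|G^k\|^2\le2\|P_h\|/h$. As $\|P_h\|\ge h$, we get $k_h\lesssim\|P_h\|/h$. Conversely,

$$\|P_h\|/h\le\sum_{k\ge0}\|G^k\|^2\le\frac{2k_h}{1-e^{-2}}.\qquad\square$$

## B. Proofs of the upper bounds

For $S\succ0$, we call $Q$ *$\theta$-incoherent for $S$* if, for all complex $x,y$,

$$|\langle S^{1/2}x,QS^{1/2}y\rangle|\le\sqrt\theta\,\big(\|x\|\,\|S^{1/2}y\|+\|S^{1/2}x\|\,\|y\|\big).\tag{9}$$

If Eq.(9) holds for real vectors, separating real and imaginary parts gives it for complex vectors with $4\theta$.

### B.1. A resolvent estimate

**Lemma 1.** *Let $Q$ be skew-symmetric, orthogonal and $\theta$-incoherent for $S$. For every real $\alpha$,*

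$$R\big(S^{-1/2}(I+\alpha Q)S^{-1/2}\big)\le\frac1{(\log2)^2}\Bigg(\sqrt{\frac{\|S\|}{1+\alpha^2}}+2\sqrt\theta\Bigg)^2 .$$

*Proof.* Put $T=S^{1/2}$ and $a=\sqrt{1+\alpha^2}$. For a complex unit vector $y$ and real $\omega$, set

$$v=T^{-1}y,\qquad w=(I+\alpha Q)v,\qquad f=T^{-1}w-i\omega y,\qquad s=\|f\|^{1/2}.$$

We must bound $s$ from below. Since $\operatorname{Re}\langle y,f\rangle=\|v\|^2$, we have $\|v\|\le s$, and hence $\|w\|=a\|v\|\le as$. Also $w=T(i\omega y+f)$, so $|\omega|\|Ty\|\le as+\|T\|s^2$. It follows that

$$\|Ty\|\,\|i\omega y+f\|\le as+2\|T\|s^2 .$$

Eq.(9), applied to $y$ and $i\omega y+f$, now gives

$$|\langle Ty,Qw\rangle|\le2\sqrt\theta\,(as+\|T\|s^2).$$

Put $p=\|T\|/a$ and $q=2\sqrt\theta$. Using $v=a^{-2}(I-\alpha Q)w$ and $|\alpha|\le a$,

$$1=\langle Ty,v\rangle\le a^{-2}\|T\|\,\|w\|+a^{-1}|\langle Ty,Qw\rangle|\le ps+qs+pqs^2 .$$

Thus $2\le(1+ps)(1+qs)\le e^{(p+q)s}$, which proves the claim. $\square$

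### B.2. Incoherence of the random matrix

For a bounded set $V$, let $\mathsf w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is standard Gaussian. We use Chevet's inequality (Vershynin, 2018, Section 8.7). It states that if $V,W$ lie in the Euclidean unit ball and $Z$ has independent standard Gaussian entries, then

$$\mathbb E\sup_{v\in V,w\in W}\langle v,Zw\rangle\le\mathsf w(V)+\mathsf w(W).$$

**Lemma 2.** *Let $\|\cdot\|_\star\ge\|\cdot\|$ be a norm on $\mathbb R^{Nd}$ whose unit ball has width $\mathsf w$. For $Q$ in Eq.(3), define*

$$\Gamma=\sup_{z,w\ne0}\frac{|\langle z,Qw\rangle|}{\|z\|_\star\|w\|+\|z\|\,\|w\|_\star}.$$

*For every $u\ge0$, we have $\Gamma\lesssim(\mathsf w+1+u)/\sqrt{Nd}$ with probability at least $1-e^{-u^2/2}$.*

*Proof.* Let $\ell=Nd/2$ and write $z=(z_1,z_2)$ for the two halves. For an $\ell\times\ell$ matrix $Z$, let $F(Z)$ be the same supremum with numerator $\langle z_1,Zw_2\rangle$. Then $F$ is a seminorm, it is 1-Lipschitz in the Frobenius norm, and $\Gamma\le2F(O)$.

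Let $Z$ be Gaussian. For $j\ge0$, put

$$V_j=\{z:\|z\|\le1,\ \|z\|_\star\le2^j\},\qquad F_j=\sup_{z,w\in V_j}\langle z_1,Zw_2\rangle .$$

Placing each pair of unit vectors in the first $V_j$ that contains both shows that $F(Z)\le2\sup_j2^{-j}F_j$. Coordinate projections do not increase width, so $\mathbb EF_j\le2^{j+1}\mathsf w$. The Gaussian Poincaré inequality gives $\mathbb E|F_j-\mathbb EF_j|\le1$. Summing these deviations with weights $2^{-j}$ yields $\mathbb EF(Z)\le4(\mathsf w+1)$.

We pass to $O$ by the standard polar decomposition argument (see Tropp, 2012). Write $Z=O|Z|$, where $O$ is uniform and independent of $|Z|$. Then $\mathbb E|Z|=\sigma I$ for a scalar $\sigma$. Since $\mathbb E\operatorname{tr}|Z|^2=\ell^2$ and $\mathbb E\operatorname{tr}|Z|^4\le3\ell^3$, Hölder's inequality gives $\sigma\ge\sqrt{\ell/3}$. For $t\ge0$, Jensen's inequality and Gaussian concentration give

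$$\mathbb Ee^{t\sigma F(O)}\le\mathbb Ee^{tF(Z)}\le e^{4t(\mathsf w+1)+t^2/2}.$$

Markov's inequality with $t=u$ finishes the proof. $\square$

**Proof of Theorem 1.** Take for $\|\cdot\|_\star$ the nuclear norm on $d\times N$ matrices. Its dual is the operator norm, so $\mathsf w\le\sqrt N+\sqrt d$. Lemma 2 with $u=\sqrt{2(N+d)}$ gives $\Gamma\lesssim n^{-1/2}$ with the stated probability. This event does not involve the target.

Let $S\succ0$, and let $\bar s_n$ be the mean of its $n$ largest eigenvalues. The projection $\Pi$ onto the column space of a real $x$ has rank at most $n$. Hence

$$\|S^{1/2}x\|_\star=\|S^{1/2}\Pi x\|_\star\le\sqrt{\operatorname{tr}(\Pi S)}\,\|x\|\le\sqrt{n\bar s_n}\,\|x\| .$$

So $Q$ is $\theta$-incoherent for every $S$, with $\theta=4\Gamma^2n\bar s_n\lesssim\bar s_n$. Lemma 1 with $S=C$ bounds $\tau$. Eq.(4) and Lemma 1 with $S=A$ give $\chi\lesssim M+(1+\alpha^2)\bar a_n$, and $\bar a_n\le M$. $\square$

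**Proof of Theorem 3(a).** For fixed $S$, take $\|z\|_\star=\|S\|^{1/2}\|S^{-1/2}z\|$. Both $\mathsf w$ and $1$ are at most $\sqrt{N\operatorname{tr}S/\|S\|}$. The matrix $Q$ is $\theta$-incoherent with $\theta=4\Gamma^2\|S\|$, and integrating the tail in Lemma 2 gives $\mathbb E\theta\lesssim\operatorname{tr}S/d$. Apply Lemma 1 with $S=C$ and $S=A$ as before. $\square$

## C. Proof of the worst-case lower bound

### C.1. Test vectors

Write $B=A+H$, where $H=A^{1/2}JA^{1/2}$ is skew-symmetric.

**Lemma 3.** *(i) If $z$ is a real unit vector with $Az=mz$, then $\tau\ge1/\big(m(1+\|Jz\|^2)\big)$.*

*(ii) We have $\chi\ge\max\{M,\ \|H\|^2/M,\ \|H\|_{\rm F}^2/(N\operatorname{tr}A)\}$.*

*(iii) There is a real matrix $K\neq0$, depending only on $J$, such that for every $A$,*

$$\|C^{1/2}KC^{1/2}\|^2\le\tau\|KC^{1/2}\|^2,\qquad\|C^{1/2}KC^{1/2}\|_{\rm F}^2\le\tau\|KC^{1/2}\|_{\rm F}^2 .$$

*Proof.* For (i), we have $\tau\ge\langle z,B^{-1}z\rangle=m^{-1}\langle z,(I+J^\top J)^{-1}z\rangle$. Now apply Jensen's inequality.

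Next, let $Hy=i\omega y$ with $\|y\|=1$, and put $u=(B-i\omega)^{-1}y$. As $H-i\omega$ is skew-Hermitian and annihilates $y$, we have $\langle y,Au\rangle=1$ and $\langle u,Au\rangle=\operatorname{Re}\langle y,u\rangle$. By Cauchy–Schwarz, $\operatorname{Re}\langle y,u\rangle\ge1/\langle y,Ay\rangle$. For $\omega\ne0$ we also have the identity

$$\big(B^{-1}-(i\omega)^{-1}\big)^{-1}=-i\omega+\omega^2(B-i\omega)^{-1}.\tag{10}$$

Taking real parts of the quadratic forms at $y$ gives

$$\tau\langle y,Ay\rangle\ge1,\qquad\chi\langle y,Ay\rangle\ge\omega^2.\tag{11}$$

For (ii), first note that $\chi\ge\|B\|\ge M$. The second bound follows from Eq.(11) with $|\omega|=\|H\|$. The third follows by summing Eq.(11) over an orthonormal eigenbasis of $H$.

For (iii), suppose that $J$ is invertible and take $K=J^{-1}$. Then $H^{-1}=C^{1/2}KC^{1/2}$ and $KC^{1/2}y=(i\omega)^{-1}A^{1/2}y$. By Eq.(11), $\omega^{-2}\le\tau\|KC^{1/2}y\|^2$. Taking the smallest $|\omega|$ gives the first inequality, and summing over the eigenbasis gives the second.

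If $J$ is singular, take $K=vv^\top$ for a real unit vector $v\in\ker J$. Both inequalities then say that $\tau\ge\|C^{1/2}v\|^2$. This is Eq.(11) for $y$ proportional to $C^{1/2}v$. $\square$

### C.2. A decoupling inequality

**Lemma 4.** *Let $\mathcal U$ be the set of symmetric matrices with eigenvalues $s_1\ge\dots\ge s_d>0$, where $s_1\le2s_2$. For a real $Nd\times Nd$ matrix $K$, put $\Lambda=\max_{S\in\mathcal U}\|S^{1/2}KS^{1/2}\|$. Then*

$$\bar s_n\|KS^{1/2}\|^2\le192\,\Lambda^2\qquad\text{for every }S\in\mathcal U .$$

*Proof.* We use repeatedly that $\|S_1^{1/2}KS_2^{1/2}\|$ is monotone in each of the positive semidefinite matrices $S_1$ and $S_2$.

Choose a real unit vector $x$ such that $w=KS^{1/2}x$ has norm $\|KS^{1/2}\|$. As a $d\times N$ matrix, $w$ has rank at most $n$. Order its left singular vectors by decreasing singular value. Let $S'$ have these eigenvectors, with eigenvalues $s_2,\dots,s_d,s_{d+1}:=0$. Chebyshev's sum inequality and $s_1\le2s_2$ give

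$$\|S'^{1/2}KS^{1/2}\|^2\ge\|S'^{1/2}w\|^2\ge\frac{s_2+\dots+s_{n+1}}n\|w\|^2\ge\frac{\bar s_n}3\|KS^{1/2}\|^2.\tag{12}$$

Let $W=S+S'$. By Weyl's inequality, its $j$-th largest eigenvalue is at most $2s_{\lfloor j/2\rfloor+1}$. Divide its eigenvectors into four classes according to $j$ modulo 4, with projections $\Pi_1,\dots,\Pi_4$. In a union of two classes, the $i$-th smallest index is at least $2i-2$. Hence, for $a\ne b$, the $i$-th largest eigenvalue of $W(\Pi_a+\Pi_b)$ is at most $2s_i$. This means that $W(\Pi_a+\Pi_b)\preceq2S''$ for some $S''\in\mathcal U$.

Consequently, all sixteen blocks $\Pi_aW^{1/2}KW^{1/2}\Pi_b$ have norm at most $2\Lambda$. Therefore

$$\|S'^{1/2}KS^{1/2}\|\le\|W^{1/2}KW^{1/2}\|\le8\Lambda .$$

Combining this with Eq.(12) proves the lemma. $\square$

**Proof of Theorem 2.** Let $z$ be the first coordinate vector of $\mathbb R^{Nd}$, so that $\|Jz\|=\alpha$. Some $A\in\mathcal O$ has $Az=mz$, and Lemma 3(i) gives the first bound on $\tau$.

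Take $K$ from Lemma 3(iii), and choose the target that maximizes $\Lambda=\|C^{1/2}KC^{1/2}\|$. For this target, Lemmas 3(iii) and 4 give

$$0<\Lambda^2\le\tau\|KC^{1/2}\|^2\le192\,\tau\Lambda^2/\bar c_n .$$

This is the second bound on $\tau$.

Finally, some $A\in\mathcal O$ has $Az=Mz$, and then $\|JA^{1/2}\|^2\ge M\alpha^2$. Lemma 4, applied to $J$ and the eigenvalues of $A$, gives $\max_{\mathcal O}\|H\|^2\ge M\alpha^2\bar a_n/192$. Both bounds on $\chi$ now follow from Lemma 3(ii). $\square$

## D. Averaging over rotations

**Lemma 5.** *Let $S=\sum_ks_ko_ko_k^\top$, where $s_1\ge\dots\ge s_d>0$ and $(o_k)$ is a uniformly random orthonormal basis. Let $\bar s=\operatorname{tr}S/d$, and let $K$ be real with $\|K\|_{\rm F}=1$. Then*

$$\mathbb E\|KS^{1/2}\|_{\rm F}^2=\bar s,\qquad\mathbb E\|S^{1/2}KS^{1/2}\|_{\rm F}^2\ge\gamma:=\frac{(\operatorname{tr}S)^2-\operatorname{tr}S^2}{d(d-1)} .$$

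*If $s_1\le2s_2$, then also $\mathbb E\|S^{1/2}KS^{1/2}\|_{\rm F}\ge\bar s/26$.*

*Proof.* The identity follows from $\mathbb ES=\bar sI$. Put $\Pi_k=o_ko_k^\top$ and $w_{kl}=\|\Pi_kK\Pi_l\|_{\rm F}^2$. Then

$$Y:=\|S^{1/2}KS^{1/2}\|_{\rm F}^2=\sum_{k,l}s_ks_lw_{kl},\qquad d\,\mathbb Ew_{11}+d(d-1)\,\mathbb Ew_{12}=1 .$$

So $\mathbb EY$ is a convex combination of $\operatorname{tr}S^2/d$ and $\gamma$. Since $\operatorname{tr}S^2/d\ge\bar s^2\ge\gamma$, we get $\mathbb EY\ge\gamma$.

For the last claim, define $Y'\le Y$ by replacing each diagonal coefficient $s_l^2$ with $s_l\min(s_l,\bar s)$. These coefficients have mean at least $3\bar s^2/4$, because $x\min(x,1)\ge x-1/4$. Also $s_1\le\frac23\operatorname{tr}S$ gives $\gamma\ge\bar s^2/3$. Hence $\mathbb EY'\ge\bar s^2/3$.

A nonnegative quadratic form $\phi$ of a uniform unit vector satisfies $\mathbb E\phi^2\le3(\mathbb E\phi)^2$. The quantity $r_l=\sum_kw_{kl}$ is such a form in $o_l$, with mean $1/d$. Thus $\mathbb Ew_{ll}^2\le\mathbb Er_l^2\le3/d^2$. For $k\ne l$ and given $o_l$, the weight $w_{kl}$ is such a form in $o_k\in o_l^\perp$, with mean at most $r_l/(d-1)$. Thus $\mathbb Ew_{kl}^2\le9/(d(d-1))^2$.

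Minkowski's inequality now gives $(\mathbb EY'^2)^{1/2}\le\sqrt3\,\bar s^2+3\gamma\le5\bar s^2$. By Hölder's inequality,

$$\mathbb E\sqrt Y\ge\frac{(\mathbb EY')^{3/2}}{(\mathbb EY'^2)^{1/2}}\ge\frac{\bar s}{26}.\qquad\square$$

**Proof of Theorem 3(b).** Generate $A$ from a uniformly random eigenbasis. Let $z$ have one nonzero column, chosen uniformly and equal to the softest vector of that basis. Then $\mathbb E\|Jz\|^2=\alpha^2$. Lemma 3(i) and Jensen's inequality give $\mathbb E\tau\ge1/(m(1+\alpha^2))$.

Now condition on $J$, and normalize the matrix $K$ of Lemma 3(iii) so that $\|K\|_{\rm F}=1$. Lemma 5 and Cauchy–Schwarz give

$$\bar c_d/26\le\mathbb E\big[\sqrt\tau\,\|KC^{1/2}\|_{\rm F}\big]\le\sqrt{\bar c_d\,\mathbb E\tau}.$$

Hence $\mathbb E\tau\gtrsim\bar c_d$. Lemma 5 also gives $\mathbb E[\|H\|_{\rm F}^2\mid J]\gtrsim\bar a_d^2\|J\|_{\rm F}^2$. By Lemma 3(ii), $\mathbb E\chi\gtrsim M+\alpha^2\bar a_d$. $\square$

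**Proof of Theorem 4.** Average the Frobenius inequality of Lemma 3(iii) over rotations. Lemma 5 with $S=C$ gives $\sup_{\mathcal O}\tau\ge\gamma/\bar c_d$, which is the lower bound.

For the upper bound, we adapt the equal-diagonal bases of Lelièvre et al. (2013). With $N=2d$, one such basis serves all targets. Identify $\mathbb R^{d\times2d}$ with $\mathbb C^{d\times d}$. The products of powers of the cyclic shift and of $\operatorname{diag}(e^{2\pi ik/d})$ give $d^2$ mutually orthogonal unitary matrices (Schwinger, 1960). Divide them by $\sqrt d$ and adjoin their multiples by $i$. We obtain a real orthonormal basis $u_1,\dots,u_{2d^2}$ with $\|C^{1/2}u_j\|^2=\bar c_d$ for every $j$ and every $C$. Set

$$K=\sum_{j=1}^{d^2}\eta^j\big(u_{2j-1}u_{2j}^\top-u_{2j}u_{2j-1}^\top\big),\qquad J=\alpha K^{-1},\qquad0<\eta<1 .$$

Let $(y_j)$ be the Gram–Schmidt orthonormalization of $(C^{1/2}u_j)$. The coefficient of $u_j$ in $A^{1/2}y_j$ is at least $1/\|C^{1/2}u_j\|$. Hence $\langle y_j,Ay_j\rangle\ge1/\bar c_d$.

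In $C^{1/2}KC^{1/2}$, the sum of the first $j$ terms has range $\operatorname{span}(y_1,\dots,y_{2j})$, and its nonzero singular values are at least $\eta^j/M$. The remainder has norm at most $\eta^{j+1}/m$. By the Weyl and Davis–Kahan inequalities, the eigenvalues are simple for small $\eta$, and the invariant planes tend to $\operatorname{span}(y_{2j-1},y_{2j})$ as $\eta\to0$. Both statements are uniform on $\mathcal O$.

For a unit eigenvector $y$, the value $\langle y,Ay\rangle$ is half the trace of $A$ compressed to the corresponding plane. Given $\rho<1/\bar c_d$, we can therefore fix $\eta$ so that every unit eigenvector of $H_1=A^{1/2}K^{-1}A^{1/2}$ satisfies $\langle y,Ay\rangle>\rho$, for every $A\in\mathcal O$.

Suppose that $\sup_{\mathcal O}\tau>1/\rho$ along a sequence $\alpha\to\infty$. Then there are $A\in\mathcal O$, real $\omega$ and unit $y$, depending on $\alpha$, with $\|(A+\alpha H_1-i\omega)y\|\le\rho$. This implies

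$$\langle y,Ay\rangle\le\rho,\qquad\|(H_1-i\omega/\alpha)y\|\le(\rho+M)/\alpha .$$

By compactness, a subsequence converges to a target and a unit eigenvector with $\langle y,Ay\rangle\le\rho$, a contradiction. So $\sup_{\mathcal O}\tau\le1/\rho$ for large $\alpha$. Let $\rho\uparrow1/\bar c_d$. $\square$

## E. Proof of Proposition 2

By Eq.(10), $x=|\omega|\,\|(B-i\omega)^{-1}\|$ satisfies $x^2\le x+\tau\chi$. Since $\tau\chi\ge\|B^{-1}\|\,\|B\|\ge1$,

$$\|(B-i\omega)^{-1}B\|\le1+x\le3\sqrt{\tau\chi}.\tag{13}$$

The difference $y_t=A^{1/2}(X_t-X_t')$ solves $\dot y_t=-B(y_t+E_ty_t)$ with $\|E_t\|\le\eta:=(36\tau\chi)^{-1/2}$. Hence

$$y_t=e^{-tB}y_0-\int_0^te^{-(t-s)B}BE_sy_s\,ds .$$

By Eq.(13) and Plancherel's theorem, the integral term has at most half the $L^2$ norm of $y$ on any interval $[0,t]$. Eq.(6) then gives $\|y\|_{L^2(0,\infty)}\lesssim\sqrt\tau\,\|y_0\|$.

The matrix $\int_0^\infty e^{-sB}BB^\top e^{-sB^\top}ds$ equals $P(B^{-1})$, because both solve $BV+VB^\top=BB^\top$. By Eq.(7), its norm is $\lesssim\chi$. Cauchy–Schwarz therefore gives

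$$\|y_t\|\lesssim\|y_0\|+\eta\sqrt{\chi\tau}\,\|y_0\|\lesssim\|y_0\| .$$

Both estimates hold from any starting time, so

$$t\|y_t\|^2\lesssim\int_0^t\|y_s\|^2ds\lesssim\tau\|y_0\|^2 .$$

The norm thus shrinks by a factor $e$ over every interval whose length is a sufficiently large constant times $\tau$. Iterating proves the claim. $\square$
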